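# Deciding Termination of Partition Refinement for Two Turing-Powerful Classes of Disjunctive Parameterised Boolean Equation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagae, Sakai and Seki solve data-quantifier free disjunctive parameterised Boolean equation systems (PBESs) by partition refinement. Their procedure stops exactly when the system has a finite reduced dependency space. This paper shows that one can decide whether it stops, for two classes of such systems, each of which simulates Minsky machines.

The first class has integer parameters, quantifier-free Presburger guards, and affine updates whose matrices generate a finite monoid. Here the problem is EXPSPACE-complete, and the smallest reduced dependency space is either infinite or of at most doubly exponential size. The second class has complex parameters, arbitrary affine updates, and guards that are Boolean combinations of polynomial equations, all with rational coefficients. In both classes a Burnside-type theorem holds: the procedure diverges only if the iteration of a single loop already makes it diverge. The problem becomes undecidable if order guards are combined with arbitrary affine updates, or if data quantifiers are admitted.

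## 1 Introduction

A *parameterised Boolean equation system* (PBES) [11] defines predicates on data by nested least and greatest fixed points. Model checking and equivalence checking of processes with data reduce to its membership problem, which asks whether a predicate holds of a given value.

Nagae, Sakai and Seki [22] approach this undecidable problem by dividing the data domain until all values in a block behave alike. The blocks are the vertices of a *reduced dependency space*, in which a proof can then be searched for. Consider the PBES $\mathcal E_1$:
$$\nu X(n:N)=(n\ge 1\wedge X(n-1))\ \vee\ (\mathrm{true}\wedge X(n+1)).$$
Their procedure splits off $0,1,2,\dots$ and never stops. If the guard $n\ge1$ is replaced by $1\le n\le 1000$, it stops with 1002 vertices. In general it finds a finite space whenever there is one, but it cannot report that there is none. The same holds for symbolic partition refinement in model checking [3, 13].

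One would expect this to be unavoidable as soon as the system can simulate a Minsky machine. In this paper we show that it is not. We study two classes of data-quantifier free disjunctive PBESs with affine updates. *Counter PBESs* have Presburger guards and a finite monoid of update matrices, and include all the examples of [22]. *Algebraic PBESs* have arbitrary rational matrices and test polynomial equations and disequations over $\mathbb C$, or linear ones over $\mathbb Q$. We prove the following.

- In both classes it is decidable whether the procedure stops, and divergence is always caused by a single loop (Theorems 6 and 12).
- For counter PBESs the problem is EXPSPACE-complete. If the procedure stops, it returns at most doubly exponentially many vertices, and doubly exponential size does occur (Theorems 6, 7 and 16).
- The problem is undecidable if the guards of the first class are combined with arbitrary integer matrices, or if data quantifiers are allowed (Theorem 14 and Proposition 15).

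The reason for decidability is that the procedure partitions *all* data values. Very large or generic values avoid the tests on which a Minsky computation relies. If the space is finite, their behaviour constrains that of all other values.

## 2 PBESs and Dependency Spaces

We use the notions of [22]. Unless stated otherwise, a PBES is *data-quantifier free and disjunctive*, that is, it consists of equations
$$\sigma_i X_i(x:D)=\bigvee_{k}\bigl(\varphi_{ik}(x)\wedge X_{a_{ik}}(f_{ik}(x))\bigr),\qquad \sigma_i\in\{\mu,\nu\}.$$
Each disjunct is a *clause*, with *guard* $\varphi_{ik}$ and *update* $f_{ik}$. It acts as a partial function on *signatures* $X_i(v)$, sending $X_i(v)$ to $X_{a_{ik}}(f_{ik}(v))$ if $\varphi_{ik}(v)$ holds.

A *congruence* is an equivalence on signatures such that equivalent signatures have the same predicate variable, enable the same clauses, and have equivalent images under each of them. Its quotient graph is a *reduced dependency space*. The procedure of [22, Section 5] starts from the partition given by the guards and repeatedly splits blocks along preimages of blocks. It is shown there that, with exact emptiness tests, it stops if and only if some congruence has finitely many classes, and that it then returns the maximal congruence. In this case we say that the PBES *has a finite space*.

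**Definition 1.** Suppose that every update has the form $x\mapsto Ax+b$.

1. The PBES is a *counter PBES* if its data domain is $\mathbb Z^m$ or $\mathbb N^m$, the guards are Boolean combinations of linear inequalities and congruences, all coefficients are integers, and the matrices $A$ generate a finite monoid.
2. It is an *algebraic PBES* if its data domain is $\mathbb C^m$, the guards are Boolean combinations of polynomial equations, and all coefficients are rational. The domain $\mathbb Q^m$ is also allowed if the equations are linear.

Numbers are written in binary. The monoid is finite, for instance, if the updates only add constants to, reset, copy or permute parameters. Both classes contain Minsky machines, so membership is undecidable in both.

We may assume that there is only one predicate variable. To achieve this, store the index $i$ in an extra coordinate, which each clause tests and then sets to a constant. We also replace $\mathbb N^m$ by $\mathbb Z^m$, adding nonnegativity to every guard. The new points enable no clause, so finiteness of the space is unaffected. Let $d=m+1$.

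Let $\Sigma$ be the set of clauses. For $w\in\Sigma^*$, let $f_w(x)=A_wx+b_w$ be the total map that applies the updates of $w$ from left to right. Let $D_w$ be the set of points from which $w$ can be executed. Then
$$A_{uv}=A_vA_u,\qquad D_{uv}=D_u\cap f_u^{-1}(D_v).\tag{1}$$
The *trace set* of $x$ is $L(x)=\{w\mid x\in D_w\}$. Equality of trace sets is a congruence, and every congruence refines it. Hence the PBES has a finite space if and only if there are finitely many sets $L(x)$, or equivalently finitely many sets $D_w$.

**Definition 2.** A word $g$ is a *divergent loop* if, for some word $w$, the family $\{D_{g^nw}\mid n\in\mathbb N\}$ is infinite.

The first clause of $\mathcal E_1$ is a divergent loop. A PBES with a finite space has none. The converse fails in general (Example 13), and we prove it for our two classes.

## 3 Counter PBESs

Fix a counter PBES. Let $\mathcal M=\{A_w\mid w\in\Sigma^*\}$, and let $M$ be the product of the moduli in the guards. Let $\Lambda$ consist of the linear forms $\pm\ell A$, where $A\in\mathcal M$ and $\ell$ is a coordinate form or occurs in an inequality $\ell x\ge c$ of a guard. Thus $\Lambda$ is finite, and it is closed under negation and under right multiplication by $\mathcal M$.

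Fix an integer $K\ge 2d$ that exceeds $M$ and $|\mathcal M|$. Let it also exceed the absolute values of the constants $c$, of the entries of forms in $\Lambda$, and of the entries of $Ab_a$ for $A\in\mathcal M$ and $a\in\Sigma$. Below, $\ell$ ranges over $\Lambda$, $B\ge K$ is an integer, and norms are maximum norms.

We use the following standard facts [26]. A polyhedron is *pointed* if it contains no line.

**Proposition 3.** Let $\Pi\subseteq\mathbb Q^k$ be a nonempty pointed polyhedron, defined by constraints whose coefficients and constants are integers of absolute value at most $T$. Then $\Pi$ is the sum of the convex hull of its vertices and its recession cone. The vertices, and suitable integer generators of the cone, have norm at most $(kT)^k$.

Consequently, every integer point of $\Pi$ is a sum $y+t$, where $y\in\Pi$ has norm at most $(1+kM)(kT)^k$ and $t\in M\mathbb Z^k$ lies in the recession cone.

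The last assertion follows by using at most $k$ generators (Carathéodory's theorem) and rounding their coefficients down to multiples of $M$.

We first add points at infinity. A *limit point* is a pair $(x,s)\in\mathbb Z^d\times M\mathbb Z^d$, standing for $x+Ns$ with $N$ large. The *value* of $\ell$ at it is
$$\ell(x,s)=\lim_{N\to\infty}\ell(x+Ns)\in\mathbb Z\cup\{\pm\infty\}.$$
Each $D_w$ is a Boolean combination of congruences modulo $M$ and inequalities $\ell z\ge c$ with $\ell\in\Lambda$. So the truth of $x+Ns\in D_w$ is eventually constant, and it depends only on the values and on $x\bmod M$. For a single letter $w$, it suffices to know the values truncated to $[-K,K]$. This defines trace sets $L(x,s)$, with $L(x,0)=L(x)$ and
$$uv\in L(x,s)\iff u\in L(x,s)\ \text{ and }\ v\in L(f_u(x),A_us).$$
Two limit points *agree on* $u$ if their trace sets contain the same words among $u$ and $ua$ $(a\in\Sigma)$.

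We call $(x,s)$ *$B$-deep in direction* $t\in M\mathbb Z^d$ if $\ell t>0$ implies $\ell(x,s)\ge B$ for all $\ell$. In that case $\ell s$ and $\ell t$ never have opposite signs. Passing from $(x,s)$ to $(x,s+t)$ therefore sends the value of $\ell$ to $+\infty$ if $\ell t>0$, sends it to $-\infty$ if $\ell t<0$, and preserves it otherwise. This gives three facts.

- **(D1)** $L(x+t,s+t)=L(x,s+t)$.
- **(D2)** For each set $D_w$ and all sufficiently large $N$, the point $(x+Nt,s)$ lies in $D_w$ if and only if $(x,s+t)$ does.
- **(D3)** If $(x,s)$ is also $B$-deep in direction $t'$, then so is $(x,s+t)$.

We shall argue by induction on the number of infinite directions that survive a word. Put
$$F(s)=\{z\in\mathbb Q^d\mid \ell z=0\text{ whenever }\ell s=0\},\qquad \mathrm{wt}(s,u)=\dim A_uF(s).$$
The closure property of $\Lambda$ gives $A_uF(s)\subseteq F(A_us)$. Hence
$$\mathrm{wt}(s,uv)\le\mathrm{wt}(s,u),\qquad \mathrm{wt}(s,uv)\le \mathrm{wt}(A_us,v).\tag{2}$$
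If $(x,s)$ is $B$-deep in direction $t$, then $F(s+t)$ contains $F(s)$ and $t$. If $\ell A_us=0$, then $\ell$ vanishes on $A_uF(s)$. So, for such $t$,
$$\ell A_us=0\ne\ell A_ut\ \Longrightarrow\ \mathrm{wt}(s+t,u)>\mathrm{wt}(s,u).\tag{3}$$
The statement to be proved by induction is the following.

> $P(r,B)$: whenever $(x,s)$ is $B$-deep in direction $t$, the points $(x,s)$ and $(x,s+t)$ agree on every $u$ with $\mathrm{wt}(s,u)\ge r$.

Finally, define the pointed polyhedron
$$Q_B(x)=\{z\in\mathbb Q^d\mid \ell z=\ell x\text{ if }|\ell x|<B,\ \text{ and }\ \ell z\ge B\text{ if }\ell x\ge B\}.$$
Its recession cone consists of those $t$ for which $\ell t>0$ implies $\ell x\ge B$. Call $(x,s)$ *aligned* if $\ell s>0$ implies $\ell x\ge B$. We can always achieve this by adding a multiple of $s$ to $x$, which changes no value or residue. The definitions give a fourth fact.

- **(D4)** If $(x,s)$ is aligned, $z$ is an integer point of $Q_B(x)$, and $t\in M\mathbb Z^d$ is in its recession cone, then $(z,s)$ is $B$-deep in direction $t$.

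**Lemma 4.** Assume $P(r,B)$. For every $(x,s)$ there is $y\in\mathbb Z^d$ of norm at most $B^{2d+2}$ such that $(x,s)$ and $(y,s)$ agree on every $u$ with $\mathrm{wt}(s,u)\ge r$. There are at most $B^{6d^2}$ integer vectors of such a norm.

**Proof.** Align $(x,s)$ and write $x=y+t$ by applying Proposition 3 to $Q_B(x)$. Then $\|y\|\le(1+dM)(dB)^d\le B^{2d+2}$. By (D4), both $(x,s)$ and $(y,s)$ are $B$-deep in direction $t$. By $P(r,B)$ and (D1), both agree with $(y,s+t)$ on the words in question. The count follows from $(2B^{2d+2}+1)^d\le B^{6d^2}$. ∎

The next lemma is the core of the argument. If a sufficiently deep point can be told apart from its limit, we pump the distinguishing word so that it works from arbitrarily deep points.

**Lemma 5.** Suppose that there is no divergent loop. Then $P(r+1,B)$ implies $P(r,B')$, where $B'=B^{26d^3}$.

**Proof.** Suppose that $\xi=(x,s)$ is $B'$-deep in direction $t$, but disagrees with $\eta=(x,s+t)$ on some $u$ with $\mathrm{wt}(s,u)\ge r$. We may assume that $\xi$ is aligned with respect to $B$.

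*Step 1: a separating form.* Take $u$ shortest. By (2), $\xi$ and $\eta$ agree on all proper prefixes of $u$. Hence $u$ lies in both trace sets, and for some letter $a$ the word $ua$ lies in exactly one.

So some $\ell$ has different values at $(f_u(x),A_us)$ and $(f_u(x),A_u(s+t))$. Since $\ell A_us$ and $\ell A_ut$ do not have opposite signs, the first is zero and the second is not. Negating $\ell$ if necessary and using deepness, we obtain
$$\ell A_us=0,\qquad \ell A_ut>0,\qquad \ell A_ux\ge B'.\tag{4}$$
Fix this $\ell$. By (3), $\mathrm{wt}(s+t,u)\ge r+1$.

*Step 2: a small graph.* Write $u=a_1\cdots a_n$, $u_i=a_1\cdots a_i$ and $v_i=a_{i+1}\cdots a_n$. Put $s_i=A_{u_i}(s+t)$ and $\eta_i=(f_{u_i}(x),s_i)$. By (2), $\mathrm{wt}(s_i,v_i)\ge r+1$. Let $y_i$ be the vector that Lemma 4 gives for $\eta_i$ under $P(r+1,B)$.

Form a graph whose vertices are the triples $c_i=(y_i,s_i,A_{v_i})$. For $1\le i\le n$ it has an edge from $c_{i-1}$ to $c_i$, with label $a_i$ and *effect* $A_{v_i}b_{a_i}$. The number of vertices is $\kappa\le B^{6d^2}K^2\le B^{8d^2}$.

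We claim that if $v$ labels a walk from $c_i$ to $c_n$, then

- $A_v=A_{v_i}$, and $b_v$ is the total effect of the walk;
- $v\in L(\eta_i)$, and $va\in L(\eta_i)$ if and only if $ua\in L(\eta)$.

The first item is immediate by induction on $|v|$. It implies $\mathrm{wt}(s_i,v)\ge r+1$. So whenever $c_j=c_i$, the points $\eta_i$ and $\eta_j$ agree on $v$, because both agree with $(y_i,s_i)$.

The second item now also follows by induction. If $v$ is empty, it holds for $\eta_n$. If the walk begins with the $j$-th edge, it holds for $\eta_{j-1}$, since $a_j$ leads from $\eta_{j-1}$ to $\eta_j$. In either case it transfers to $\eta_i$.

*Step 3: a direction to pump in.* Decompose the walk $c_0,\dots,c_n$ into a simple path and simple cycles. By Carathéodory's theorem,
$$b_u=e_0+\lambda_1e_1+\dots+\lambda_ke_k,\qquad k\le d,\quad\lambda_j\in\mathbb Q_{\ge0},$$
where $e_0$ is the effect of the path and $e_1,\dots,e_k$ are effects of some of the cycles. All these vectors have norm at most $\kappa K$.

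Let $\Pi\subseteq\mathbb Q^{d+k}$ be the set of pairs $(z,\lambda')$ with
$$\lambda'\ge0,\qquad z\in Q_B(x),\qquad A_uz+e_0+\sum_j\lambda'_je_j\in Q_K(f_u(x)).$$
This polyhedron is pointed and contains $(x,\lambda)$. Its coefficients and constants are bounded by $\max(B,\,d\kappa K^2+K)\le B^{11d^2}$. Its vertices therefore have norm at most $(2dB^{11d^2})^{2d}\le B^{24d^3}$, and at each of them $\ell A_uz\le dKB^{24d^3}<B'$.

By (4) and Proposition 3, $\Pi$ has a recession direction $(t',h)$ with $\ell A_ut'>0$. Scale it so that all its entries lie in $M\mathbb Z$. By (D4), $\xi$ is $B$-deep in direction $t'$. By (3), $\mathrm{wt}(s+t',u)\ge r+1$.

*Step 4: the contradiction.* Insert $Nh_j$ further copies of the $j$-th cycle into the walk, for each $j$. The new label has the form $u^{(N)}=w_0g_1^Nw_1\cdots g_k^Nw_k$ for fixed words $w_j$ and $g_j$. Put $z_N=x+Nt'$. By Step 2, $A_{u^{(N)}}=A_u$ and
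$$f_{u^{(N)}}(z_N)=f_u(x)+N\Bigl(A_ut'+\sum_jh_je_j\Bigr).$$
This point lies in $Q_K(f_u(x))$ and is congruent to $f_u(x)$ modulo $M$. Hence
$$a\in L(f_{u^{(N)}}(z_N),A_us)\iff ua\in L(\xi).\tag{5}$$

By (1), $D_{vw}$ depends on $w$ only through $D_w$. Applying the absence of divergent loops to $g_k,\dots,g_1$ in turn, we see that only finitely many sets occur among $D_{u^{(N)}}$ and $D_{u^{(N)}a}$. So by (D2), $(z_N,s)$ and $(x,s+t')$ agree on $u^{(N)}$ for large $N$.

By (D3) and $P(r+1,B)$, both $(x,s+t')$ and $\eta$ agree on $u^{(N)}$ with $(x,s+t+t')$. Thus $(z_N,s)$ and $\eta$ agree on $u^{(N)}$. Step 2 now shows that $u^{(N)}\in L(z_N,s)$, and that $u^{(N)}a\in L(z_N,s)$ if and only if $ua\in L(\eta)$. Together with (5), this contradicts the choice of $a$. ∎

Put $B_0=K^{(26d^3)^{d+1}}$.

**Theorem 6.** For a counter PBES the following are equivalent.

1. It has a finite space.
2. It has no divergent loop.
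3. It has at most $B_0^{6d^2}=K^{2^{O(d\log d)}}$ trace sets.

**Proof.** Only the implication from 2 to 3 remains. The statement $P(d+1,K)$ holds vacuously, so $d+1$ applications of Lemma 5 give $P(0,B_0)$. Now apply Lemma 4 with $s=0$. ∎

Every round of the procedure except the last creates a new block. Theorem 6 thus gives a computable number of rounds after which the procedure has either stopped or never will. The same decision can be made in less space.

**Theorem 7.** Whether a counter PBES has a finite space is decidable in exponential space.

**Proof.** Every element of a finite semigroup generated by rational $d\times d$ matrices is a product of $2^{O(d^2\log d)}$ generators [4]. So $K$ and $B_0$ can be taken to have exponentially many bits, and $\Lambda$ can be enumerated in exponential space.

Call an integer vector of norm at most $B_0^{2d+2}$ a *state*. For a state $y$, write $y\sqsubseteq x$ if $x-y\in M\mathbb Z^d$ and $(y,0)$ is $B_0$-deep in direction $x-y$. Then $x$ and $y$ satisfy the same guards. By Proposition 3 and (D4), every $x$ has such a state. Let $\rho(x)$ be the lexicographically least one.

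Let $\mathcal A$ be the finite automaton with a transition $y\xrightarrow{a}\rho(f_a(y))$ whenever $y\in D_a$. Consider the following condition:

> If $y\sqsubseteq x$, $y\in D_a$ and $y'\sqsubseteq f_a(x)$, then $y'$ and $\rho(f_a(y))$ have the same traces in $\mathcal A$.

If it holds, induction on word length shows that $L(x)$ is the trace set of $y$ in $\mathcal A$ whenever $y\sqsubseteq x$. So the space is finite. Conversely, if the space is finite, $P(0,B_0)$ and (D1) give $L(x)=L(y)$ whenever $y\sqsubseteq x$. Then each state $y$ has trace set $L(y)$ in $\mathcal A$, and the condition follows.

To check the condition, enumerate $y$, $y'$ and $a$. Substituting $x=y+Mz$ and $f_a(x)=y'+Mz'$ turns the existence of $x$ into that of an integer point $(z,z')$ in a pointed polyhedron. By Proposition 3, it suffices to try points with exponentially many bits. Inequivalence of two states is checked by guessing a distinguishing word letter by letter, and Savitch's theorem removes the guessing. ∎

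Matching lower bounds are given in Section 6.

## 4 Algebraic PBESs

With arbitrary matrices, the effects of cycles no longer add up, and the pumping argument is not available. We show instead that divergence always has a finite witness.

We work over the algebraic numbers $\overline{\mathbb Q}$. An identity $D_u=D_w$ holds over $\overline{\mathbb Q}$ if and only if it holds over $\mathbb C$, by the Nullstellensatz. For linear guards this is also equivalent to its holding over $\mathbb Q$, since a nonempty Boolean combination of rational affine subspaces has a rational point.

Topological terms refer to the Zariski topology, in which descending chains of closed sets stabilise. A *constructible* set is a Boolean combination of closed sets, and every $D_w$ is constructible. If $C\neq\emptyset$ is constructible, then $\overline C\setminus C$ is nowhere dense in $\overline C$ and has smaller dimension. We put $\dim\emptyset=-1$.

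Let $Y$ be an affine subspace defined over $\mathbb Q$. In rational coordinates on $Y$, an affine automorphism defined over $\mathbb Q$ has a rational homogeneous matrix. Call the automorphism *neat* if, for some such coordinates and some odd prime $p$, this matrix has denominators prime to $p$ and is congruent to the identity modulo $p$.

**Lemma 8.** Let $f$ be an affine automorphism of $Y$, and let $C\subseteq Y$ be constructible.

1. If $f(C)\subseteq C$, then $f(C)=C$.
2. If $f$ is neat and $f^k(C)=C$ for some $k\ge1$, then $f(C)=C$.

**Proof.** (1) The chain $f^n(\overline C)$ stabilises, so $f(\overline C)=\overline C$. Then $f^{-1}$ maps $\overline C\setminus C$ into itself, and hence onto itself by induction on dimension.

(2) Both $\overline C$ and $\overline C\setminus C$ are invariant under $f^k$. By induction on dimension, we may therefore assume that $C$ is closed, say defined by polynomials of degree at most $j$.

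On the polynomials of degree at most $j$, composition with $f$ has a matrix $T\equiv I\pmod p$. The $p$-adic logarithm and exponential converge for such matrices, and $T=\exp(k^{-1}\log T^k)$. So $T$ is a polynomial in $T^k$ over $\mathbb Q_p$, and hence over $\mathbb Q$ by linear algebra. The polynomials vanishing on $C$ form a $T^k$-invariant subspace, which is therefore $T$-invariant. Thus $f(C)\subseteq C$, and (1) applies. ∎

**Definition 9.** Let $g$ be a word such that $f_g$ restricts to a neat automorphism of $Y$. Let $O\subseteq Y$ be constructible with $f_g(O)=O$. The triple $(g,Y,O)$ is a *witness* if one of the following holds.

- (a) Some irreducible component $h$ of $\overline{O\setminus D_g}$, of maximal dimension, satisfies $f_g(h)\ne h$.
- (b) $O\subseteq D_g$, and $f_g(O\cap D_w)\ne O\cap D_w$ for some word $w$.

**Lemma 10.** If $(g,Y,O)$ is a witness, then $g$ is a divergent loop.

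**Proof.** Let $f=f_g|_Y$. In case (a),
$$O\setminus D_{g^n}=\bigcup_{0\le i<n}f^{-i}(O\setminus D_g).$$
The sets $f^{-i}(h)$ with $i<n$ are components of the closure of this union, and they are distinct by Lemma 8. So the number of components is unbounded in $n$.

In case (b), the sets $O\cap D_{g^nw}=f^{-n}(O\cap D_w)$ are distinct by Lemma 8. ∎

**Lemma 11.** An algebraic PBES without a witness has a finite space.

**Proof.** Suppose that there are infinitely many sets $D_w$. Write $u\simeq u'$ if $D_{uw}=D_{u'w}$ for all $w$. By (1), this relation is compatible with concatenation on both sides, and it has infinitely many classes. Call a word *reduced* if no shorter word is equivalent to it.

The reduced words form an infinite language closed under factors. Every such language contains all factors of some infinite word $\omega$ that is *uniformly recurrent*, meaning that each of its factors recurs with bounded gaps [5]. Let $W$ be the set of factors of $\omega$. We shall find a word in $W$ that is not reduced.

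*Step 1: a minimal cut.* A *cut* is a pair $c=(u,v)$ with $uv\in W$. A cut $(u',v')$ *extends* it if $u'$ ends with $u$ and $v'$ begins with $v$. We have $D_{uv}\neq\emptyset$, since otherwise $uva\simeq uv$ for every letter $a$.

Let $Y(c)$ be the affine hull of $f_u(D_{uv})$, and let $U(c)$ be the closure of
$$E(c)=\{y\in Y(c)\cap D_v\mid y\notin D_{v'}\text{ for some extension }(u',v')\text{ of }c\}.$$
Both $Y(c)$ and $U(c)$ can only shrink when $c$ is extended. Hence we can fix $c=(u,v)$ so that all its extensions have the same sets $Y$ and $U$. The subspace $Y$ is invariant under the automorphisms of $\overline{\mathbb Q}$, so it is defined over $\mathbb Q$.

Consider the positions of $\omega$ that are preceded by $u$ and followed by $v$. Let $R$ be the set of words between consecutive such positions. It is finite by uniform recurrence. For $g\in R$, both $(u,gv)$ and $(ug,v)$ extend $c$. This has three consequences.

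- The map $f_g$ sends $Y(u,gv)$ onto $Y(ug,v)$. So it restricts to an automorphism of $Y$.
- If an extension $(u',gv')$ shows that $y\in E(u,gv)$, then $(u'g,v')$ shows that $f_g(y)\in E(c)$. So $f_g(U)\subseteq U$, and equality holds by Lemma 8.
- The set $E(u,gv)$ is contained in $D_g$ and dense in $U$. So $U\setminus D_g$ is nowhere dense in $U$.

Let $\Gamma$ be the group generated by the maps $f_g|_Y$ with $g\in R$. Fix rational coordinates on $Y$. Choose an odd prime $p$ that divides no denominator in the matrices of these generators or of their inverses. Reduction modulo $p$ gives a homomorphism $\pi$ from $R^*$ to a finite group, of order $k$ say. If $\pi(\gamma)=1$, then $f_\gamma|_Y$ is neat.

*Step 2: $U$ is empty.* Among the closed, $\Gamma$-invariant, nowhere dense subsets $Z$ of $U$, choose one that minimises
$$e=\max_{g\in R}\dim(O\setminus D_g),\qquad\text{where } O=U\setminus Z.$$
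Suppose that $e\ge0$. Let $g\in R$, and let $h$ be an $e$-dimensional component of $\overline{O\setminus D_g}$. We show that $h$ has a finite $\Gamma$-orbit.

Let $\gamma\in gR^*$ with $\pi(\gamma)=1$. The set $O\setminus D_\gamma$ contains $O\setminus D_g$ and is a finite union of $\Gamma$-translates of sets $O\setminus D_{g'}$ with $g'\in R$. So $h$ is a component of maximal dimension of its closure. Since $(\gamma,Y,O)$ is not a witness, $f_\gamma(h)=h$.

For an arbitrary $\gamma\in R^*$ with $\pi(\gamma)=1$, applying this to $g^k$ and to $g^k\gamma$ again gives $f_\gamma(h)=h$. If $\pi(\alpha)=\pi(\beta)$, then both $\alpha\alpha^{k-1}$ and $\beta\alpha^{k-1}$ fix $h$, so $f_\alpha(h)=f_\beta(h)$. Thus $\{f_\alpha(h)\mid\alpha\in R^*\}$ is finite. Each generator permutes this set, so it is the $\Gamma$-orbit of $h$.

Add these orbits to $Z$, for all $g$ and $h$. The result is still closed, invariant and nowhere dense in $U$, and it has a smaller $e$. This is impossible, so $e=-1$.

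Hence $O\subseteq D_g$ for all $g\in R$. As $O$ is invariant, its points can execute every word in $R^*$. For each extension $(u',v')$ of $c$, the word $v'$ is a prefix of a word in $R^*$. Therefore $E(c)\subseteq Z$, and so $U\subseteq Z$. Since $Z$ is nowhere dense in $U$, we get $U=\emptyset$.

*Step 3: a shorter word.* By the pigeonhole principle, there is a nonempty product $\gamma$ of consecutive $R$-blocks of $\omega$ with $\pi(\gamma)=1$. Then $(u,\gamma v)$ extends $c$. Put $S=Y\cap D_v$. Since $U=\emptyset$, we have $S\subseteq D_{\gamma v}$. Thus $S\subseteq D_\gamma$ and $f_\gamma(S)\subseteq S$, and Lemma 8 gives $f_\gamma(S)=S$.

Since $(\gamma,Y,S)$ is not a witness, $S\cap D_{vw}$ is $f_\gamma$-invariant for every $w$. In other words,
$$S\cap D_{\gamma vw}=S\cap D_{vw}.$$
Both $D_{u\gamma vw}$ and $D_{uvw}$ are contained in $D_{uv}$, and $f_u(D_{uv})\subseteq S$. Hence $D_{u\gamma vw}=D_{uvw}$ for every $w$. So $u\gamma v\simeq uv$, although $u\gamma v\in W$ is reduced. ∎

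**Theorem 12.** An algebraic PBES has a finite space if and only if it has no divergent loop. It is decidable whether this is the case.

**Proof.** By Lemmas 10 and 11, having a finite space, having no divergent loop and having no witness are equivalent.

Run the procedure of [22], and in parallel enumerate candidate witnesses together with coordinates, a prime and a word $w$. Emptiness of blocks and the conditions of Definition 9 are decidable, by quantifier elimination and irreducible decomposition over $\overline{\mathbb Q}$. Exactly one of the two searches succeeds. ∎

## 5 Undecidable Extensions

We first show that the loop criterion fails when order guards are combined with an infinite monoid. The example adapts the multiplication behind Kari's aperiodic tiles [17].

**Example 13.** Consider the PBES over $\mathbb N^2$ given by
$$\nu X(x,y)=(y\le x<3y\wedge X(2x,y))\ \vee\ (3y\le x<6y\wedge X(x,3y)).$$
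The ratio $x/y$ stays in $[1,6)$, and a nonempty word $g$ multiplies it by $2^i3^{-j}\ne1$. Hence $D_{g^n}=\emptyset$ for large $n$, and there is no divergent loop.

However, $X(1,1)$ has exactly one infinite sequence of clauses. If the space were finite, this sequence would be ultimately periodic. Its period $g$ would then have $D_{g^n}\ne\emptyset$ for all $n$.

**Theorem 14.** For PBESs over $\mathbb N^4$ with linear inequalities as guards and arbitrary integer affine updates, it is undecidable whether the space is finite.

**Proof.** Hooper [14] proved that it is undecidable whether a Turing machine runs forever from some configuration, with arbitrary infinite tape contents. If it does not, its running times are uniformly bounded, by compactness.

Let the tape alphabet be $\{0,\dots,q-1\}$ with $q\ge2$. We use one predicate variable for each state, and parameters $x,y,z,c$. The base-$q$ digits of $x/z\in[0,1)$ are the scanned cell and the cells to its right. Those of $y/z$ are the cells to its left. Every finite portion of a tape can be represented in this way.

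For each transition reading $\alpha$ and writing $\alpha'$, and for each digit $\beta$, take a clause with guard
$$\alpha z\le qx<(\alpha+1)z\ \wedge\ \beta z\le qy<(\beta+1)z\ \wedge\ c\ge1.$$
It decrements $c$ and replaces $(x,y,z)$ by
$$\bigl(q(qx-\alpha z),\ y+\alpha'z,\ qz\bigr)\quad\text{or}\quad\bigl(qx+(q\beta+\alpha'-\alpha)z,\ q^2(qy-\beta z),\ q^2z\bigr),$$
according as the head moves right or left.

If the running times are bounded, all traces have bounded length, and the space is finite. Otherwise, for every $n$ there is a signature with $c=n$ whose longest trace has length exactly $n$. Then the space is infinite. ∎

A clause with a data quantifier defines a relation on signatures, and bisimulations take the place of congruences, as in [23].

**Proposition 15.** For disjunctive PBESs over $\mathbb N^m$ with clauses $\exists e\,(\varphi(x,e)\wedge X(e))$, where $\varphi$ is a Presburger formula, it is undecidable whether bisimilarity has finitely many classes.

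**Proof.** Let $\to$ be the step relation of a deterministic Minsky machine that counts its own steps, and let $x_0$ be its initial configuration. Take
$$\nu X(x)=\exists e\,(e=x=x_0\wedge X(e))\ \vee\ \exists e\,((e=x\vee e\to x)\wedge X(e)).$$
All configurations not reachable from $x_0$ are bisimilar. The reachable ones are told apart by the number of steps needed to enable the first clause. So there are finitely many classes if and only if the machine halts. ∎

## 6 An Example: A Tower of Dials

This section shows that the bounds of Section 3 have the right order. Since the procedure examines all data values, we cannot assume that any parameter is correctly initialised. We therefore build a system that blocks within bounded time unless its parameters have prescribed values.

For each level $i\le k$, take a parameter $n_i$, which never changes, and two *dials*. A dial is a pair of parameters. The first dial moves cyclically through the $2n_i$ positions
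$$(0,0),(1,0),\dots,(n_i-1,0),(n_i-1,1),\dots,(0,1).$$
The second has the additional position $(n_i,0)$ between the two halves, so its period is $2n_i+1$. Four guarded translations suffice to advance a dial. A dial is *at zero* in position $(0,0)$.

Let $I$ be the guard stating that

- $n_0=2$, and all dials are in legal positions;
- for $i<k$, the first dial of level $i+1$ is at zero if and only if both dials of level $i$ are.

One *tick* checks $I$ and then advances the dials one after another.

Put $N_0=2$ and $N_{i+1}=N_i(2N_i+1)$, so that $N_k\ge2^{2^k}$. If $n_i=N_i$, the periods at level $i$ are coprime, and both dials are at zero exactly once in every $2N_{i+1}$ ticks. By induction on $i$, a run with $4N_k$ complete ticks therefore has $n_i=N_i$ for all $i$. Conversely, with these values and all dials at zero, the system ticks forever.

**Theorem 16.** Deciding whether a counter PBES has a finite space is EXPSPACE-complete. Hardness holds already when all updates are translations. Moreover, there are such PBESs of size polynomial in $k$ whose smallest reduced dependency space is finite and has at least $2^{2^k}$ vertices.

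**Proof.** The upper bound is Theorem 7. For hardness, we use the halting problem for deterministic Minsky machines of size $k$ whose counters start at zero and never exceed $2^{2^k}$. This problem is EXPSPACE-hard [7]. We may assume that the machine empties its counters before halting.

Add to $I$ the condition that the machine's counters are at most $n_k$, and let every tick also execute one instruction. Predicate variables record the current instruction and the stage within the tick. Replace the halting instruction by a *restart* clause, which uses a new parameter $z$. It requires $z\ge1$ and empty counters, decrements $z$, and returns to the first instruction.

Suppose that the machine halts. From the correct initial values, the restart clause can be executed exactly $z$ times. So there are infinitely many trace sets.

Suppose that it does not halt. Signatures that cannot complete $4N_k$ ticks have traces of bounded length, and so contribute finitely many trace sets. At all other signatures, every parameter except $z$ is bounded. After a restart the halting instruction is never reached again, so $z$ matters only through the truth of $z\ge1$. Hence the space is finite.

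In this second case, consider the signatures at the start of the first $N_k$ ticks from the correct initial values. The first dial of level $k$ turns after a different number of ticks from each of them. They therefore have different trace sets. ∎

## 7 Related Work

Symbolic partition refinement goes back to Bouajjani, Fernandez and Halbwachs [3] and to Lee and Yannakakis [19]. Henzinger, Majumdar and Raskin [13] identify the systems on which it stops with those that have a finite bisimulation quotient. The technique was brought to PBESs in [22] and extended in [23, 24]. Jančar and Esparza [16] decide finiteness up to bisimilarity for Petri nets, which have no zero tests. We know of no earlier decision procedure for termination of refinement on a class containing Minsky machines.

The closest results on counter machines concern bounds that hold uniformly over all configurations. Kari and Ollinger [18] and Dudenhefner [6] showed that such uniform problems can be decidable. In particular, Dudenhefner decides uniform boundedness and uniform mortality for two counters. Frohn et al. [9] decide constant runtime for classes of single-path linear loops. Uniform mortality reduces to our problem by adding a countdown parameter, as in Theorem 14.

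The finite monoid condition is that of Finkel and Leroux [8]. The induction in Lemma 5 is in the spirit of Rackoff's argument [27]. Recording matrices in the control state to make effects additive is used by Blondin et al. [2]. Hooper's theorem was applied to piecewise affine maps by Blondel et al. [1], whose encoding Theorem 14 adapts.

Theorem 12 extends two classical results on rational matrix monoids to guarded systems. Take two matrices $P,Q$ as parameters, unguarded updates $P:=A_iP$, and one clause testing $P=Q$. The space is finite exactly when the $A_i$ generate a finite monoid. We recover the decidability theorem of Mandel and Simon [20] and Jacob [15], and the rational case of the Burnside theorem of McNaughton and Zalcstein [21]. Guttenberg et al. [12] study Burnside problems for quotients of matrix semigroups.

Uniformly recurrent words of reduced factors are a standard tool for such problems [5]. Lemma 8 uses the $p$-adic method familiar from the Skolem–Mahler–Lech theorem; see [10]. Ovchinnikov, Pogudin and Scanlon [25] use periodic generic points to decide whether a system of algebraic difference equations has a solution in sequences. That concerns the existence of one infinite run, whereas Lemma 11 concerns the number of different behaviours.

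## 8 Conclusions

For counter PBESs and algebraic PBESs, membership is undecidable, yet one can decide whether the procedure of Nagae, Sakai and Seki will succeed. When it fails, a single loop is responsible. For counter PBESs we also determined the complexity of the question and the order of the size of the resulting space.

The algorithm for algebraic PBESs comes with no complexity bound. Finding one remains open.
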